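\documentclass[preprint]{elsarticle}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1.4in]{geometry}

\newcommand{\modelA}{\mathfrak{A}}
\newcommand{\modelB}{\mathfrak{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\machine}{\mathcal{M}}
\newcommand{\Perm}[1]{[#1]_{=}^{\mathrm{perm}}}
\newcommand{\PermEq}[1]{[#1]_{=}^{\mathrm{perm},\sim}}
\newcommand{\FunEq}[1]{[#1]_{=}^{\mathrm{fun},\sim}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{One Leading Existential Quantifier Makes the Ackermann Fragment \\ with a Permutation and an Equivalence Relation Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Ackermann fragment with equality over structures that carry one permutation and equivalence relations. Satisfiability and finite satisfiability are \textsc{ExpTime}-complete if there is no leading existential quantifier, and undecidable if there is one. Without equivalence relations, both problems are \textsc{NExpTime}-complete for every positive number of leading existential quantifiers.
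\end{abstract}

\maketitle

\section{Introduction}

Leading existential quantifiers are usually harmless for decidability. All seven maximal decidable classes of the classical decision problem allow arbitrarily many of them \cite{borger97}. Their effect on complexity is known precisely for the relational Ackermann fragment $[\exists^*\forall\exists^*]_=$. Its satisfiability problem is \textsc{ExpTime}-hard with no leading existential quantifier \cite{furer81} and \textsc{NExpTime}-complete with two or more \cite{kolaitis90,jaakkola21}. Jaakkola \cite{jaakkola21} showed that the first one is free: $[\exists\forall\exists^*]_=$ is in \textsc{ExpTime}. He closes by pointing to the extension with one unary function, which Shelah proved decidable \cite{shelah77,borger97}.

We show that in the presence of a function the first leading existential quantifier can cost decidability. For a set $\Pi$ of quantifier prefixes, let $\FunEq{\Pi}$ consist of the prenex sentences with a prefix in $\Pi$ which may use equality, one unary function symbol $f$, and arbitrary relation symbols, some of which must be interpreted as equivalence relations. We write $\PermEq{\Pi}$ if $f$ must be a permutation, and $\Perm{\Pi}$ if moreover there are no equivalence symbols. Our main result is the following pair of theorems.

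\begin{theorem}\label{theorem:undecidable}
    Satisfiability and finite satisfiability of $\PermEq{\exists\forall\exists}$ are undecidable. This holds even for sentences whose only relation symbol is one equivalence symbol and in which equality occurs once.
\end{theorem}

\begin{theorem}\label{theorem:exptime}
    Satisfiability and finite satisfiability of $\PermEq{\forall\exists^*}$ are \textsc{ExpTime}-complete.
\end{theorem}

Thus no computable reduction can remove the leading quantifier. Both the equivalence relation and the restriction to permutations are needed for this jump.

\begin{theorem}\label{theorem:nexptime}
    Satisfiability and finite satisfiability of $\Perm{\exists^*\forall\exists^*}$ are \textsc{NExpTime}-complete. The lower bounds hold already for $\Perm{\exists\forall\exists^*}$.
\end{theorem}

\begin{theorem}\label{theorem:function}
    Satisfiability and finite satisfiability of $\FunEq{\forall\exists}$ are undecidable, even if there is one equivalence symbol and all other relation symbols are unary.
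\end{theorem}

In particular, Shelah's theorem does not survive the addition of one equivalence relation. We also obtain a classification of all prefixes.

\begin{corollary}\label{corollary:classification}
    Let $\Pi$ be a single quantifier prefix. Satisfiability of $\PermEq{\Pi}$ is decidable if and only if $\Pi$ has neither $\forall\forall$ nor $\exists\forall\exists$ as a subsequence. Satisfiability of $\FunEq{\Pi}$ is decidable if and only if $\Pi$ has neither $\forall\forall$ nor $\forall\exists$ as a subsequence. The same holds for finite satisfiability.
\end{corollary}

The combination of a successor and an equivalence relation is familiar from data words. On these, two-variable logic is decidable, while three-variable logic \cite{bojanczyk11} and the one-dimensional fragment \cite{kieronski21} are not. The latter two logics have blocks of universal quantifiers, and the structure is a single word by assumption. We have one universal quantifier, and $f$ may have any number of orbits. On the decidable side, Fiuk \cite{fiuk26} recently added an equivalence relation to Maslov's class $\overline{\mathrm{K}}$, which contains the equality-free Ackermann fragment but has neither equality nor functions. Closest to Theorem \ref{theorem:nexptime} is the result of Eiter, Gottlob and Gurevich \cite{eiter00} that existential second-order Ackermann sentences define only regular languages of strings. Also, the mere decidability of finite satisfiability in Theorem \ref{theorem:nexptime} follows from Shelah's theorem, since surjectivity of $f$ is expressible.

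To prove Theorem \ref{theorem:undecidable}, we say that the leading element is the only element of a set $N$ in its equivalence class, and then propagate this uniqueness along its orbit. Equivalence classes thereby become reliable names for numbers. For the upper bounds we follow \cite{jaakkola21} in recording only those literals that a witness actually uses.

\section{Preliminaries}

Our vocabularies have no constants, no function symbol other than $f$, and no nullary relation symbols. Equivalence symbols are always interpreted as equivalence relations. The domain of a structure $\modelA$ is $A$, and $\modelA$ is a \emph{permutation structure} if $f$ is a bijection in it.

For a term or an element $t$ and $i\geq 0$ we write $t+i$ for $f^i(t)$. This is only an abbreviation, so terms are written out in full in the input. For elements of a permutation structure we also allow $i<0$. Each orbit of a permutation is a copy of $\Z$ or of some $\Z_\ell$, and distances are measured along orbits. A \emph{literal} over a set $X$ is an expression $R(\bar{u})$ or $\neg R(\bar{u})$, where $R$ is a relation symbol and $\bar{u}$ is a tuple from $X$. A set of literals is \emph{consistent} if it contains no complementary pair. \emph{Exponential} means bounded by $2^{p(|\varphi|)}$, where $\varphi$ is the input and $p$ is a fixed polynomial.

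A \emph{two-counter machine} $\machine$ has a finite set of states, including three distinct states $q_0$ (initial), $q_+$ (accepting) and $q_-$ (rejecting). It halts in $q_+$ and $q_-$. Every other state has one of the following instructions, where $k\in\{1,2\}$.
\begin{enumerate}
    \item $\mathrm{inc}(k,q')$: increment counter $k$ and go to $q'$.
    \item $\mathrm{dec}(k,q',q'')$: if counter $k$ is zero, go to $q'$; otherwise decrement it and go to $q''$.
\end{enumerate}
Both counters start at zero. We write $(q_t,n^1_t,n^2_t)$ for the configuration at time $t$, and note that $n_t^k\leq t$. Since these machines simulate Turing machines \cite{minsky67}, no decidable set contains all machines that accept and none that reject. To prove both satisfiability and finite satisfiability undecidable, it therefore suffices to compute from $\machine$ a sentence which has a finite model if $\machine$ accepts and no model if $\machine$ rejects.

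\section{Proof of the lower bounds}

We begin with Theorem \ref{theorem:undecidable}. At first we allow unary relation symbols and several $\forall\exists$-conjuncts; Lemma \ref{lemma:compression} will remove both. In the following axioms $z$ is the leading variable and $x$ is universally quantified.
\begin{align}
    & N(z) \land (N(x) \leftrightarrow N(x+3)) \label{ax:1}\\
    & N(x) \land x\sim z \to x=z \label{ax:2}\\
    & N(x) \to \exists y\,(C(y) \land y\sim x \land y+1\sim x+3 \land y+2\sim z) \label{ax:3}\\
    & C(x) \to \exists y\,(N(y) \land y\sim x+2 \land y+3\sim x+3) \label{ax:4}\\
    & C(x) \to \exists y\,(C(y) \land y\sim x \land y+1\sim x+1 \land y+2\sim x+3) \label{ax:5}\\
    & C(x) \land x+1\sim x+3 \to x\sim x+2 \label{ax:6}
\end{align}
An element $c\in C$ stores four equivalence classes, those of $c,\dots,c+3$. Every $a\in N$ starts a chain of such elements. The first two classes stay equal to those of $a$ and $a+3$, while the last two travel along the orbit of $z$.

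\begin{lemma}\label{lemma:unique}
    Suppose that a permutation structure satisfies \eqref{ax:1}--\eqref{ax:6} with $z=d_0$, and let $d_j:=d_0+3j$. Then for every $j\geq 0$ the element $d_j$ is the unique element of $N$ in its equivalence class.
\end{lemma}
\begin{proof}
    By \eqref{ax:1}, every $d_j$ belongs to $N$. We prove the following two statements together by induction on $j$.
    \begin{enumerate}
        \item[(U$_j$)] If $b\in N$ and $b\sim d_j$, then $b=d_j$.
        \item[(C$_j$)] For every $a\in N$ there is $c\in C$ with $c\sim a$, $c+1\sim a+3$ and $c+2\sim d_j$.
    \end{enumerate}
    For $j=0$ these are \eqref{ax:2} and \eqref{ax:3}. Assume them for $j$, let $a\in N$ and take $c$ from (C$_j$). By (U$_j$), the witness of \eqref{ax:4} for $c$ is $d_j$. Hence $c+3\sim d_{j+1}$. Now \eqref{ax:5} gives (C$_{j+1}$), and \eqref{ax:6} shows that
    \[a+3\sim d_{j+1} \quad\text{implies}\quad a\sim d_j.\]
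    To prove (U$_{j+1}$), let $b\in N$ and $b\sim d_{j+1}$. The element $a:=b-3$ belongs to $N$ by \eqref{ax:1}, so the implication yields $a\sim d_j$. By (U$_j$) we have $a=d_j$, and thus $b=d_{j+1}$.
\end{proof}

Fix a machine $\machine$ and take a unary symbol $S_q$ for each state $q$. The configuration at time $t$ will be stored at $d_t$, where the value $n$ of counter $k$ is represented by $d_t+k\sim d_n$. Let $\mathrm{same}_k$ abbreviate $x+k\sim x+3+k$. We add the axiom
\begin{equation}
    S_{q_0}(z) \land z+1\sim z \land z+2\sim z \land \neg S_{q_-}(x). \label{ax:7}
\end{equation}
For every state $q$ whose instruction concerns counter $k$ we add
\begin{equation}
    S_q(x) \to x+3\not\sim z \land \mathrm{same}_{3-k}. \label{ax:8}
\end{equation}
If this instruction is $\mathrm{inc}(k,q')$, we add
\begin{equation}
    S_q(x) \to S_{q'}(x+3) \land \exists y\,(N(y) \land y\sim x+k \land y+3\sim x+3+k), \label{ax:9}
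\end{equation}
and if it is $\mathrm{dec}(k,q',q'')$, we add
\begin{align}
    S_q(x) \land x+k\sim z \to {}& S_{q'}(x+3) \land \mathrm{same}_k, \label{ax:10}\\
    S_q(x) \land x+k\not\sim z \to {}& S_{q''}(x+3) \land {} \notag\\
    & \exists y\,(N(y) \land y+3\sim x+k \land y\sim x+3+k). \label{ax:11}
\end{align}
Let $\varphi_\machine$ say that there is $z$ such that all of these axioms, including \eqref{ax:1}--\eqref{ax:6}, hold for every $x$.

\begin{lemma}\label{lemma:machine}
    If $\machine$ rejects, then no permutation structure satisfies $\varphi_\machine$. If $\machine$ accepts, then some finite permutation structure does.
\end{lemma}
\begin{proof}
    Consider a permutation structure satisfying $\varphi_\machine$. We claim that at every time $t$ of the run we have $S_{q_t}(d_t)$, that $d_t+k\sim d_{n^k_t}$ for $k=1,2$, and that none of $d_1,\dots,d_t$ is equivalent to $d_0$. For $t=0$ this is \eqref{ax:7}.

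    Assume the claim for $t$, let the instruction of $q_t$ concern counter $k$, and put $n:=n^k_t$. We apply the axioms with $x=d_t$. Axiom \eqref{ax:8} gives $d_{t+1}\not\sim d_0$ and handles the other counter. For an increment, the witness of \eqref{ax:9} is $d_n$ by Lemma \ref{lemma:unique}, so $d_{t+1}+k\sim d_{n+1}$. For a decrement, $n\leq t$ implies that $d_t+k\sim d_0$ holds exactly when $n=0$. In that case \eqref{ax:10} applies. Otherwise the witness $y$ of \eqref{ax:11} satisfies $y+3=d_n$ by \eqref{ax:1} and Lemma \ref{lemma:unique}, so $d_{t+1}+k\sim y=d_{n-1}$. In each case the axiom also gives $S_{q_{t+1}}(d_{t+1})$. This proves the claim, and by \eqref{ax:7} the machine does not reject.

    Now suppose that $\machine$ accepts at time $s$. We give each element a value in $\Z_{s+1}$ and let $\sim$ be equality of values. Take a cycle of length $3(s+1)$ through $d_0$. For $0\leq t\leq s$, give $d_t$ the value $t$ and $d_t+k$ the value $n^k_t$. Let $N:=\{d_0,\dots,d_s\}$ and $S_q:=\{d_t \mid q_t=q\}$. For all $i,j\in\Z_{s+1}$ add a cycle of length four which starts with an element $c_{i,j}$ and has the values $i,i+1,j,j+1$. Let $C$ consist of the elements $c_{i,j}$.

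    The witness of \eqref{ax:3} for $d_i$ is $c_{i,0}$, and the witnesses of \eqref{ax:4} and \eqref{ax:5} for $c_{i,j}$ are $d_j$ and $c_{i,j+1}$. Axioms \eqref{ax:1}, \eqref{ax:2}, \eqref{ax:6} and \eqref{ax:7} are immediate. Axioms \eqref{ax:8}--\eqref{ax:11} concern only the elements $d_t$ with $t<s$. They hold with the witnesses described above, because all times and counter values are at most $s$.
\end{proof}

\begin{lemma}\label{lemma:compression}
    Let $\varphi=\exists z\bigwedge_{i<r}\forall x\exists y\,\psi_i(z,x,y)$, where the $\psi_i$ are quantifier-free formulas over $f$, $\sim$ and unary symbols $U_1,\dots,U_u$. One can compute a sentence $\varphi'$ over $\{f,\sim\}$ with the prefix $\exists\forall\exists$ and the same number of equalities, such that $\varphi'$ holds in some (finite) permutation structure if and only if $\varphi$ does.
\end{lemma}
\begin{proof}
    Let $\ell:=\max(r,2u+3)$ and let $H(v)$ abbreviate $v+1\sim v+2$. Obtain $\psi_i^*$ from $\psi_i$ by first replacing $f$ with $f^\ell$, and then each atom $U_e(t)$ with $t+1\sim t+2e+2$. The sentence $\varphi'$ is
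    \[\exists z\forall x\exists y\,\Big(H(z) \land (H(x)\leftrightarrow H(x+\ell)) \land \bigwedge_{i<r}\big(H(x+i)\to H(y)\land\psi_i^*(z,x+i,y)\big)\Big).\]
    In a permutation structure satisfying $\varphi'$, the set defined by $H$ contains $z$ and is permuted by $f^\ell$. Equip it with $f^\ell$, with $\sim$, and with the sets defined by the translations of the $U_e$. This is a model of $\varphi$: the $i$th conjunct has a witness for $a$, because we may take $x=a-i$ in $\varphi'$.

    Conversely, let $\modelA\models\varphi$. On $A\times\{0,\dots,\ell-1\}$ put $f(a,j):=(a,j+1)$ for $j<\ell-1$ and $f(a,\ell-1):=(f(a),0)$. The equivalence classes are the sets $X\times\{0\}$ for the classes $X$ of $\modelA$, the sets
    \[\{(a,1),(a,2)\}\cup\{(a,2e+2)\mid \modelA\models U_e(a)\} \qquad (a\in A),\]
    and singletons for the remaining elements. Only the elements $(a,1)$ are equivalent to their successors. So $H$ defines $A\times\{0\}$, and on this set $\psi_i^*$ expresses $\psi_i$. Since $r\leq\ell$, for each $x$ at most one $i<r$ satisfies $H(x+i)$. Thus one witness $y$ suffices.
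\end{proof}

The sentence $\varphi_\machine$ can be written in the form required by Lemma \ref{lemma:compression}, and its only equality is in \eqref{ax:2}. Theorem \ref{theorem:undecidable} follows.

If $f$ need not be injective, then auxiliary elements can be attached directly to the configurations, and the leading quantifier is no longer needed. These elements act like the threads of an alternating automaton with two registers, a known source of undecidability on data words; see \cite{demri09}.

\begin{proof}[Proof of Theorem \ref{theorem:function}]
    A configuration now occupies four elements, the last of which stores the class that represents zero. Our sentence has the prefix $\forall x\exists y$, and its matrix has the conjuncts
    \begin{align}
        & \neg S_{q_-}(x) \land \big(N(x)\lor C(x) \to \neg N(x+1)\land\neg C(x+1)\big), \label{fx:1}\\
        & \neg N(x)\land\neg C(x) \to N(y)\land S_{q_0}(y)\land y\sim y+1\land y\sim y+2\land y\sim y+3, \label{fx:2}\\
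        & N(x) \to N(x+4)\land x+3\sim x+7, \label{fx:3}\\
        & N(x) \to C(y)\land y+2=x\land y\sim x\land y+1\sim x+4, \label{fx:4}\\
        & C(x) \to C(y)\land y+2=x+6\land y\sim x\land y+1\sim x+1. \label{fx:5}
    \end{align}
    Write $u$ for $x+2$. For each state $q$ whose instruction concerns counter $k$ we add $S_q(x)\to x+k'\sim x+4+k'$, where $k':=3-k$. For $\mathrm{inc}(k,q')$ we add the first of the following conjuncts, and for $\mathrm{dec}(k,q',q'')$ the other two.
    \begin{align*}
        C(x)\land S_q(u)\land u+k\sim x &\to S_{q'}(u+4)\land u+4+k\sim x+1\\
        S_q(x)\land x+k\sim x+3 &\to S_{q'}(x+4)\land x+4+k\sim x+3\\
        C(x)\land S_q(u)\land u+k\sim x+1 &\to S_{q''}(u+4)\land u+4+k\sim x
    \end{align*}

    In any model, some element lies outside $N\cup C$ by \eqref{fx:1}. Let $d_0$ be its witness in \eqref{fx:2}, and put $d_t:=d_0+4t$. By \eqref{fx:3} we have $d_t\in N$ and $d_t+3\sim d_0$. By \eqref{fx:4} and \eqref{fx:5}, for all $j\leq t$ there is $c_{j,t}\in C$ with
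    \[c_{j,t}+2=d_t,\qquad c_{j,t}\sim d_j,\qquad c_{j,t}+1\sim d_{j+1}.\]
    It follows by induction along the run that $S_{q_t}(d_t)$ and $d_t+k\sim d_{n^k_t}$. Indeed, if the counter concerned has the value $n\leq t$, use $x=c_{n,t}$ for an increment, $x=d_t$ for a successful zero test, and $x=c_{n-1,t}$ for a decrement with $n>0$. Hence $\machine$ does not reject.

    Suppose that $\machine$ accepts at time $s$. Take a path of $4(s+1)$ elements starting at $d_0$, and let $f$ map its last element to $d_s$. Give $d_t,\dots,d_t+3$ the values $t,n^1_t,n^2_t,0$. For $j\leq t\leq s$ add two elements $c_{j,t}$ and $c_{j,t}+1$ with the values $j$ and $\min(j+1,s)$, and let $c_{j,t}+2=d_t$. Let $\sim$ be equality of values, let $N$ consist of the $d_t$ and $C$ of the $c_{j,t}$, and let $S_q:=\{d_t\mid q_t=q\}$. The witness for $d_t$ is $c_{t,t}$, the witness for $c_{j,t}$ is $c_{j,\min(t+1,s)}$, and the witness for every other element is $d_0$. The conjuncts for instructions concern only times $t<s$, at which $c_{j,t}+1$ has the value $j+1$. So they hold as well, and we have a finite model.
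\end{proof}

\section{Proof of the upper bound without leading existential quantifiers}\label{section:exptime}

We first replace equivalence relations with boundedly many colours. A colouring is \emph{faithful} on a set $X$ if two elements of $X$ have the same colour exactly when they are equivalent. If at least $|X|$ colours are available, then every faithful colouring of a subset of $X$ extends to a faithful colouring of $X$. An $m$-\emph{window} is a set $\{a,a+1,\dots,a+m-1\}$.

\begin{lemma}\label{lemma:colouring}
    Every set with a unary function and an equivalence relation has a colouring with $2m$ colours which is faithful on each $m$-window.
\end{lemma}
\begin{proof}
    We treat each connected component of the graph of $f$ separately. Choose an element $a_0$ in it, on the cycle if there is one, and list the distinct elements $a_i:=a_0+i$. Colour them in this order, keeping the colouring faithful on
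    \[X_i:=\{a_j \mid j\leq i, \text{ and } j<m \text{ or } j>i-m\}.\]
    This is possible because $|X_i|\leq 2m$ and $X_i\setminus\{a_i\}\subseteq X_{i-1}$. Each window starting at some $a_j$ is contained in some $X_i$; if it wraps around the cycle, it is contained in the last one. Colour the remaining elements $a$ in the order of their distance to the list. The window of $a+1$ is then already faithfully coloured, so we can colour $a$ to make the window of $a$ faithfully coloured too.
\end{proof}

For a prenex sentence $\varphi$, let $T$ be the set of its variables and terms, including subterms, and let $m:=|T|$. Obtain $\varphi^\circ$ by replacing each atom $E(t,t')$, where $E$ is an equivalence symbol, with
\[\bigwedge_{i=1}^{3m}\big(U_{E,i}(t)\leftrightarrow U_{E,i}(t')\big),\]
where the $U_{E,i}$ are new unary symbols. This takes polynomial time.

\begin{lemma}\label{lemma:elimination}
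    A sentence $\varphi$ of $\PermEq{\forall\exists^*}$, $\PermEq{\exists^*\forall}$ or $\FunEq{\exists^*\forall}$ is (finitely) satisfiable if and only if $\varphi^\circ$ is, under the same requirement on $f$.
\end{lemma}
\begin{proof}
    The displayed formula always defines an equivalence relation, which gives one direction. For the other, let $\modelA\models\varphi$. For each equivalence symbol $E$ take a colouring $\gamma_E:A\to\{1,\dots,2m\}$ from Lemma \ref{lemma:colouring}.

    Suppose that the prefix is in $\exists^*\forall$. Let $Z$ be the set of values of the terms built from the leading variables. Recolour each $E$-class that meets $Z$ with its own colour from $\{2m+1,\dots,3m\}$. The result is faithful on the union of $Z$ with any $m$-window. Interpreting $U_{E,i}$ as the $i$th colour gives a model of $\varphi^\circ$.

    Suppose that the prefix is in $\forall\exists^*$ and $f$ is a permutation. Let $G$ be the finite set of families $g=(g_E)_E$ of permutations of $\{1,\dots,3m\}$. Define $\modelB$ on $A\times G$ as follows. Put $f(a,g):=(f(a),g)$, evaluate the ordinary relations on the first coordinates, and let $U_{E,i}$ contain $(a,g)$ if $g_E(\gamma_E(a))=i$.

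    Given $(a,g)$, choose witnesses for $a$ in $\modelA$ and let $X$ be the resulting set of values of the terms in $T$. Let $X_0,X_1,\dots$ be the connected components of the graph of $f$ restricted to $X$, with $a\in X_0$. Since $f$ is a permutation, each $X_j$ lies in an $m$-window. For each $E$, extend the restriction of $g_E\circ\gamma_E$ to $X_0$ to a faithful colouring $\delta_E$ of $X$. Both $\gamma_E$ and $\delta_E$ are faithful on $X_j$. Hence there are $g^j\in G$, with $g^0=g$, such that $g^j_E\circ\gamma_E=\delta_E$ on $X_j$ for all $E$. The map sending $b\in X_j$ to $(b,g^j)$ is injective and commutes with $f$ inside $X$. It preserves the truth values of ordinary atoms and turns $E$ into equality of colours. So it provides witnesses for $(a,g)$.
\end{proof}

From now on $f$ is a permutation, and we fix a sentence
\[\varphi:=\exists z_1\dots\exists z_p\forall x\exists y_1\dots\exists y_n\,\psi\]
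without equivalence symbols, where $\psi$ is quantifier-free. For Theorem \ref{theorem:exptime} we only need $p=0$, but the next definitions will also be used in Section \ref{section:nexptime}.

\begin{definition}
    An \emph{outline} is a triple $P=(W,\sigma,L)$, where $W=\{1,\dots,r\}$ for some $r$ and $\sigma:T\to W$ is surjective, such that the following hold.
    \begin{enumerate}
        \item $F:=\{(\sigma(t),\sigma(t+1))\mid t+1\in T\}$ is a partial injection.
        \item $L$ is a consistent set obtained by choosing, for each relational atom $R(\bar{t})$ of $\psi$, one of $R(\sigma(\bar{t}))$ and $\neg R(\sigma(\bar{t}))$.
        \item $\psi$ is true when relational atoms are evaluated by $L$, and $t=t'$ is read as $\sigma(t)=\sigma(t')$.
    \end{enumerate}
    The connected components of $(W,F)$ are called \emph{blocks}, and the one containing $\sigma(x)$ is the \emph{main block}. A \emph{placement} of $V\subseteq W$ in a set with a permutation is an injection $h$ defined on $V$ such that $h(w)=h(v)+1$ for all $(v,w)\in F\cap V^2$. We write $P[h]$ for the set of $h$-images of those literals of $L$ whose arguments lie in $V$.
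\end{definition}

There are at most $m^m2^{|\psi|}$ outlines, and each block is a path or a cycle with at most $m$ points. A permutation structure satisfies $\exists\bar{y}\,\psi(\bar{c},a,\bar{y})$ if and only if some outline $P$ has a placement $h$ of all its points such that $h(\sigma(z_i))=c_i$ for all $i$, $h(\sigma(x))=a$, and all literals of $P[h]$ are true. We will show that most blocks can be supplied separately.

\begin{definition}\label{definition:skeleton}
    A \emph{skeleton} consists of a nonempty set $S$ with a permutation $f$, a finite set $K\subseteq S$, elements $c_1,\dots,c_p\in K$, and data satisfying the following conditions.
    \begin{enumerate}
        \item Each $a\in S$ has an outline $P_a$ and a placement $h_a$ of a union of its blocks, with $h_a(\sigma(x))=a$ and $h_a(\sigma(z_i))=c_i$ for all $i$. Every placed block other than the main block is mapped into $K$.

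        The \emph{profile} of $a$ is $(P_a,\kappa)$, where $\kappa$ is the restriction of $h_a$ to $h_a^{-1}(K)$. The blocks not placed by $h_a$ are determined by the profile and are called its \emph{free} blocks. A \emph{request} is a pair $(\rho,D)$, where $\rho$ is the profile of some element and $D$ is a free block of $\rho$.
        \item Each request $(\rho,D)$ has a placement $h_{\rho,D}$ of $D$ in an orbit disjoint from $K$.
        \item The union of the sets $P_a[h_a]$ for $a\in S$, and of the sets $P[\kappa\cup h_{\rho,D}]$ for requests $(\rho,D)$ with $\rho=(P,\kappa)$, is consistent.
    \end{enumerate}
\end{definition}

The next proof arranges witnesses in three cyclically ordered levels, as in the small model construction for two-variable logic \cite{gradel97}.

\begin{lemma}\label{lemma:skeleton}
    If $\varphi$ has a (finite) skeleton, then $\varphi$ has a (finite) model.
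\end{lemma}
\begin{proof}
    There are finitely many requests. For each request $(\rho,D)$, each $i\in\Z_3$ and each $j\in\{1,\dots,4m\}$, add to $S$ a new copy $O_{\rho,D,i,j}$ of the orbit that contains the image of $h_{\rho,D}$. Let $B$ be the resulting set and let $\pi:B\to S$ be the natural projection. The \emph{parts} of $B$ are $S\setminus K$ and the copies. The elements of $S$ have \emph{level} $0$, and those of $O_{\rho,D,i,j}$ have level $i$. Greedily give each element a \emph{tag} in $\{1,\dots,4m\}$, so that distinct elements at distance at most $2m-2$ have different tags.

    Let $b\in B$ have level $i$ and tag $j$, and let $\rho=(P,\kappa)$ be the profile of $\pi(b)$. We define a placement $g_b$ of all points of $P$. It extends $h_{\pi(b)}$, except that if $b$ lies in a copy, then the main block is moved to that copy. Each free block $D$ is placed in $O_{\rho,D,i+1,j}$ according to $h_{\rho,D}$. The points mapped into $K$ are exactly those in the domain of $\kappa$, and no part meets the images of two different blocks.

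    It suffices to show that the union of the sets $P[g_b]$ is consistent, because then we can interpret the relation symbols on $B$ so that all these literals are true. Suppose that the sets of $b$ and $b'$ contain complementary literals, with the argument tuple $\bar{u}$.

    Assume first that $\bar{u}$ meets at most one part. Then the $\pi$-image of the literal of $b$ belongs to $P[h_{\pi(b)}]$ or to some $P[\kappa\cup h_{\rho,D}]$. The analogous statement holds for $b'$. This contradicts Condition 3.

    Assume next that $\bar{u}$ meets at least two parts. Their set of levels is $\{i+1\}$ or $\{i,i+1\}$, and this set determines $i\in\Z_3$. Any of them that has level $i+1$ is of the form $O_{\rho,D,i+1,j}$ and so determines $\rho$ and $j$. Hence $i$, $j$ and $\rho$ are the same for $b$ and $b'$, and $g_b$ and $g_{b'}$ agree on the free blocks and on the domain of $\kappa$. If $\bar{u}$ meets a part of level $i$, then the images of the two main blocks intersect. In this case $b$ and $b'$ are at distance at most $2m-2$ and have the same tag, so $b=b'$. In either case the two literals are images of literals of $P$ under one injection. This contradicts the consistency required of an outline.
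\end{proof}

For the rest of this section let $p=0$. Let $\Phi$ be a set of outlines and let $D$ be a block of an outline $P$. We say that $\Phi$ \emph{hosts} $(P,D)$ if there are an orbit $O$, a placement $h$ of $D$ in $O$, and for each $a\in O$ an outline $P_a\in\Phi$ with a placement $h_a$ of its main block sending $\sigma(x)$ to $a$, such that
\[P[h]\cup\bigcup_{a\in O}P_a[h_a]\]
is consistent. We call $\Phi$ \emph{closed} if it hosts $(P,D)$ for every $P\in\Phi$ and every block $D$ of $P$. The notions \emph{finitely hosts} and \emph{finitely closed} require in addition that $O$ is finite.

\begin{lemma}\label{lemma:closed}
    The sentence $\varphi$ is (finitely) satisfiable if and only if there is a nonempty (finitely) closed set of outlines.
\end{lemma}
\begin{proof}
    Given a model, choose witnesses for every element and let $\Phi$ be the set of their outlines. The orbits of the model show that $\Phi$ is closed, and finitely closed if the model is finite. Conversely, given $\Phi$, take one hosting orbit for each $P\in\Phi$ and each block of $P$. Their disjoint union is a skeleton with $K=\emptyset$, and Lemma \ref{lemma:skeleton} applies.
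\end{proof}

\begin{lemma}\label{lemma:hosting}
    One can decide in exponential time whether $\Phi$ hosts $(P,D)$, and whether it finitely hosts $(P,D)$.
\end{lemma}
\begin{proof}
    Orbits with fewer than $5m$ elements are handled by exhaustive search. In longer orbits only paths can be placed. So assume that $D$ is a path, and discard the outlines whose main block is a cycle.

    We build a directed graph of exponential size. A word $P_1\dots P_{3m}$ over $\Phi$ is a vertex if placing the main block of each $P_i$ in $\Z$, with $\sigma(x)$ at $i$, yields a consistent set of literals. The vertex is \emph{good} if this set stays consistent when we also place $D$ with its first point at $m+1$. There is an edge from each vertex $P_1\dots P_{3m}$ to each vertex $P_2\dots P_{3m}P'$.

    Two main blocks can overlap only if they are placed at distance at most $2m-2$, and a main block can overlap $D$ only if it is placed at one of $1,\dots,3m$. Moreover, all positions used by one vertex lie between $2-m$ and $4m-1$, so they remain distinct modulo every $\ell\geq 5m$. Therefore $\Z$ can be used as $O$ if and only if there is a two-way infinite walk through a good vertex. For $\ell\geq 5m$, the orbit $\Z_\ell$ can be used if and only if there is a closed walk of length $\ell$ through a good vertex. Since a closed walk can be repeated, any positive length will do. Both conditions are decidable in time polynomial in the size of the graph.
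\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:exptime}]
    By Lemma \ref{lemma:elimination} we may assume that there are no equivalence symbols. We run the following procedure.
    \begin{enumerate}
        \item Let $\Phi$ be the set of all outlines.
        \item While some $P\in\Phi$ has a block $D$ such that $\Phi$ does not (finitely) host $(P,D)$, remove $P$ from $\Phi$.
        \item If $\Phi\neq\emptyset$, then \textbf{accept}; otherwise \textbf{reject}.
    \end{enumerate}
    Hosting is monotone in $\Phi$, so the procedure computes the largest (finitely) closed set. It is correct by Lemma \ref{lemma:closed} and runs in exponential time by Lemma \ref{lemma:hosting}. The lower bounds are inherited from the relational class $[\forall\exists^2]$, which is \textsc{ExpTime}-hard \cite{furer81} and has the finite model property \cite{borger97}.
\end{proof}

The two problems are different, since
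\[\forall x\exists y\,\big((U(x)\to U(x+1))\land\neg U(y)\land U(y+1)\big)\]
holds in some permutation structure but in no finite one.

The step that fails with a leading existential quantifier is Lemma \ref{lemma:elimination}. Its proof gives every satisfiable sentence of $\PermEq{\forall\exists^*}$ a model in which each equivalence relation has at most $3m$ classes, but it duplicates every element to do so. In contrast, add $\neg U(z)\land U(z+3)\land(U(x)\to U(x+3))$ to \eqref{ax:1}--\eqref{ax:6}. The elements $d_j$ must then be distinct, and by Lemma \ref{lemma:unique} they lie in infinitely many classes.

\section{Proof of the upper bound without equivalence relations}\label{section:nexptime}

We keep the notation of Section \ref{section:exptime} and assume that $p\geq 1$. An element on the orbit of a leading element may be impossible to duplicate. We show that there are only exponentially many such elements. We use the sunflower lemma \cite{erdos60}: among more than $\ell!\,(r-1)^\ell$ distinct sets of size $\ell$, there are $r$ sets whose pairwise intersections all coincide.

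\begin{lemma}\label{lemma:small-core}
    If $\varphi$ has a (finite) model, then it has a (finite) skeleton in which $K$ has exponential size.
\end{lemma}
\begin{proof}
    Let $\modelA$ be a model with the leading elements $\bar{c}$. For each $a\in A$ choose witnesses, given by an outline $P_a$ and a placement $g_a$ of all its points.

    For $u\in A$, consider the word $P_{u-2m}\dots P_{u+2m}$ and the tuple $\bar{e}(u)$ of the elements $g_{u+i}(v)$, indexed by the pairs $(i,v)$ such that $|i|\leq 2m$ and $v$ is outside the main block of $P_{u+i}$. This tuple has length at most $\ell:=5m^2$. Call $u$ and $u'$ \emph{similar} if they have the same word and each element that occurs in both $\bar{e}(u)$ and $\bar{e}(u')$ occurs at the same indices in both.

    There is an exponential number $M$ such that any $M$ elements include three pairwise similar ones. To see this, first restrict to the elements with the most frequent word. Pad the set of entries of each tuple to size $\ell+1$ with new points of its own. By the sunflower lemma, exponentially many such sets include $2(\ell+1)^\ell+1$ sets with a common pairwise intersection $Y$, where $|Y|\leq\ell$. There are at most $(\ell+1)^\ell$ ways to specify which indices hold which elements of $Y$. So three of the tuples agree in this respect, as required.

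    Let $b$ lie on the orbit of some $c_i$. Call $b$ \emph{copyable} if there are $r,r'\geq 5m$ such that $b-r$ and $b+r'$ are similar and no element from $b-r-m$ to $b+r'+m$ occurs in $\bar{c}$. Otherwise call $b$ \emph{fixed}. In particular, each $c_i$ is fixed. Removing $\bar{c}$ splits these orbits into at most $2p$ intervals. Suppose that one of them contained $5mM+2m$ fixed elements. We could choose $M$ of these at distance more than $m$ from $\bar{c}$ and at least $5m$ apart within the interval. Three of them would be pairwise similar, and the middle one would be copyable. Hence there are only exponentially many fixed elements. Let $K$ be the set of elements at distance less than $m$ from a fixed element.

    We now define the skeleton. For $a\in A$, let $h_a$ be the restriction of $g_a$ to the main block and to the blocks whose image contains a fixed element. For each copyable $b$ choose $r,r'$ as above and add to $A$ a new cycle $O_b$. Its elements are written $[i]$ for $-r\leq i<r'$, with indices taken modulo $r+r'$. Give $[i]$ the outline $P_{b+i}$. Its placement $h_{[i]}$ puts the main block on $O_b$, with $\sigma(x)$ at $[i]$, and agrees with $h_{b+i}$ elsewhere. This is legitimate: the main block is a path because the orbit of $b$ has more than $m$ elements, and it contains no $\sigma(z_j)$ by the definition of copyability. Condition 1 of Definition \ref{definition:skeleton} now holds.

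    For every request $(\rho,D)$ with $\rho=(P,\kappa)$, we can choose $a\in A$ such that $P=P_a$, $\kappa\subseteq g_a$ and $g_a(D)$ contains no fixed element. Choose $b\in g_a(D)$. If the orbit of $b$ avoids $\bar{c}$, let $h_{\rho,D}$ be the restriction of $g_a$ to $D$. Otherwise $b$ is copyable, and we place $D$ around $[0]\in O_b$ just as $g_a$ places it around $b$. This gives Condition 2.

    It remains to check Condition 3. Those of its literals whose arguments lie in $A$ are true in $\modelA$. Any other literal has its arguments in $K\cup O_b$ for one $b$. It comes from some $h_{[i]}$ with $-r\leq i<r'$, in which case we say that it has \emph{centre} $i$, or from a request, in which case it has centre $0$. If the centre is $i$, then replacing each argument $[i+j]$, where $|j|<m$, with $b+i+j$ gives a literal true in $\modelA$.

    Suppose that two such literals with centres $i\leq i'$ are complementary. They share an argument in $O_b$, so $[i]$ and $[i']$ are at distance at most $2m-2$. If $i'-i\leq 2m-2$, then the two replacements agree on all arguments, since $r+r'\geq 10m$. This gives complementary literals true in $\modelA$, which is impossible.

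    Otherwise $i=-r+j$ and $i'=r'-j'$ with $j\geq 0$, $j'\geq 1$ and $j+j'\leq 2m-2$, and neither literal comes from a request. Put $u:=b-r$ and $u':=b+r'$. The two literals are $h_{[i]}(\lambda)$ and $h_{[i']}(\lambda')$, where $\lambda$ is a literal of $P_{u+j}=P_{u'+j}$ and $\lambda'$ is a literal of $P_{u'-j'}$. Let $v$ and $v'$ be corresponding arguments of $\lambda$ and $\lambda'$. We claim that
    \[g_{u'+j}(v)=g_{u'-j'}(v').\]
    If their common image is in $O_b$, then both belong to main blocks, and the claim holds because $[i]=[i']+j+j'$ and $r+r'\geq 10m$. If it is in $K$, then neither belongs to a main block and $g_{u+j}(v)=g_{u'-j'}(v')$. This element occurs in both $\bar{e}(u)$ and $\bar{e}(u')$, so by similarity it equals $g_{u'+j}(v)$. Thus $g_{u'+j}(\lambda)$ and $g_{u'-j'}(\lambda')$ are complementary literals true in $\modelA$, which is again impossible.
\end{proof}

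In a skeleton, $h_a$ is determined by $a$ and its profile. We can therefore write an orbit as a cyclic or two-way infinite word of profiles. A \emph{description} of a skeleton lists finitely many orbits, each as a finite cyclic word or in the form $\cdots uuvww\cdots$ with finite words $u,v,w$. It also gives the positions of the elements of $K$, including $\bar{c}$, and the placements $h_{\rho,D}$. In an infinite orbit these must lie in $v$.

\begin{lemma}\label{lemma:description}
    If $\varphi$ has a (finite) model, then it has a (finite) skeleton with a description of exponential size. Whether a description of exponential size defines a skeleton can be checked in exponential time.
\end{lemma}
\begin{proof}
    Take a skeleton from Lemma \ref{lemma:small-core}. Each outline gives at most $(|K|+1)^m$ profiles, so there are exponentially many profiles and requests. \emph{Mark} the elements of $K$ and the images of the placements $h_{\rho,D}$, and delete the orbits without marks. The \emph{view} of an element $a$ is the sequence of profiles of $a-m,\dots,a+m$. The number $V$ of possible views is exponential.

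    Condition 3 is local in the following sense. The literals with all arguments in $K$ depend only on which profiles occur. A literal with an argument $e\notin K$ comes from a request placed on $e$, or from some $h_a$ with $a$ at distance less than $m$ from $e$. Its other arguments are elements of $K$ named by the profile, or lie at distance less than $m$ from $e$. So the existence of a complementary pair involving $e$ depends only on the neighbourhood $e-m,\dots,e+m$, with its profiles and the placements of its marked elements. Condition 1 for $e$ depends only on the same data.

    Call an element \emph{distant} if there is no mark within distance $2m$ of it. Suppose that $a,\dots,a+i$ are distant, where $i>0$, and that $a$ and $a+i$ have the same view. Then we may delete $a+1,\dots,a+i$ and join $a$ to $a+i+1$. If all elements after $a$ are distant, we may instead replace them with infinitely many repetitions of $a+1,\dots,a+i$. The symmetric operation applies to the other end of an infinite orbit. After each operation, every element has the view of the element it came from. Every altered neighbourhood consists of $2m+1$ distinct unmarked elements, both before and after the change. No new profiles or requests appear, so we still have a skeleton.

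    In this way we shorten each finite maximal interval of distant elements to length at most $V$. We make each infinite one eventually periodic, using a repeated view among its first $V+1$ elements. There are at most two such intervals per mark, so the resulting description has exponential size.

    To verify a description, we check Condition 2 and the literals over $K$ directly, and the local conditions element by element. The views in a periodic tail repeat periodically after the first $m$ positions, so only exponentially many elements need to be inspected.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:nexptime}]
    A dummy quantifier ensures that $p\geq 1$. We guess a description of exponential size and verify it, allowing only cyclic words in the case of finite satisfiability. This is correct by Lemmas \ref{lemma:skeleton} and \ref{lemma:description}.

    For the lower bounds, the relational class $[\exists^2\forall\exists^*]_=$ has the finite model property \cite{borger97} and is \textsc{NExpTime}-hard by the proof in \cite{kolaitis90}, as noted in \cite{jaakkola21}. Replace its two leading variables with $z$ and $z+1$. This preserves (finite) satisfiability, because any element can be sent to any element by some permutation.
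\end{proof}

\begin{proof}[Proof of Corollary \ref{corollary:classification}]
    Prefixes in $\exists^*\forall$, and hence also those in $\exists^*$, are decidable by Lemma \ref{lemma:elimination}. For permutations we combine it with Theorem \ref{theorem:nexptime}. For arbitrary functions we combine it with Shelah's theorem that satisfiability and finite satisfiability of $[\exists^*\forall\exists^*]_=$ with one unary function are decidable \cite{shelah77,borger97}. All other prefixes with one universal quantifier are covered by Theorems \ref{theorem:undecidable}, \ref{theorem:exptime} and \ref{theorem:function}, using dummy quantifiers.

    For $\forall\forall$ we use the standard tiling argument. Take a binary relation for each tile. Say that every pair $(x,y)$ carries exactly one tile, which matches the tiles of $(x+1,y)$ and $(x,y+1)$. Every model gives a tiling of $\mathbb{N}^2$, and every periodic tiling gives a finite permutation structure that is a model. The tile sets with a periodic tiling are recursively inseparable from those with no tiling \cite{gurevich72,borger97}.
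\end{proof}

\section{Conclusions}

The result of \cite{jaakkola21}, that one leading existential quantifier does not affect the complexity of the Ackermann fragment, does not extend to structures with a permutation and an equivalence relation. With the permutation alone, that quantifier raises the complexity from \textsc{ExpTime}-complete to \textsc{NExpTime}-complete. With the equivalence relation as well, it takes the problem from \textsc{ExpTime} to undecidability.

We have not determined the exact complexity of the decidable prefix class $\exists^*\forall$ in our two settings. The sentences in Theorem \ref{theorem:undecidable} also nest $f$ to a depth that grows with the machine. It would be interesting to know the least depth at which $\PermEq{\exists\forall\exists}$ is undecidable when further relation symbols are allowed.

\end{document}
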